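\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\tn}[1]{|#1|_{\TT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{The information in queries to a randomly shifted\\ Parameterized Quantum Circuit is a list of Fourier phases}
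\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameterized quantum circuits (PQCs) are trained from the random outcomes of single runs. Dolzhkov, Ghandchi and Theis asked how much information these outcomes carry, and found circuits for which it is exponentially little. We describe that information for every circuit with $n$ periodic parameters and Fourier degree $D$, in a continuous version of their setting: the circuit is known up to a uniformly random offset of its parameters, and computation is free.

For every budget $m$ there are $O(n\log(2nmD))$ integer linear forms of the offset, taken modulo~1, with the following property. Any $m$ runs can be simulated from noisy values of these forms, and the noisy values can be simulated from $m\cdot\mathrm{poly}(n,\log(2mD))$ runs, both to any constant accuracy. This holds for ordinary samples, and equally for derivative samples, joint measurements and queries in superposition. Up to the same factor in the budget, the best value that training can reach is the maximum of the landscape averaged over a smoothed Bohr set. For offsets on the original three-point grid, a non-uniform quantum algorithm with coherent queries matches any algorithm that uses $m$ samples, in time $\mathrm{poly}(n,m)$.
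\end{abstract}

\section{Introduction}\label{sec:intro}
A parameterized quantum circuit (PQC) is trained in a loop. A classical optimizer picks parameters, the device runs the circuit, and a random outcome comes back. This paper is about what these outcomes can tell the optimizer.

For us, a PQC is a sequence of quantum operations on a fixed input state, followed by the measurement of a $\pm1$-valued observable. The parameters $x_1,\dots,x_n$ enter through gates $e^{-\pi i x_jH}$, where $H$ has eigenvalues $\pm1$, and each parameter occurs in at most $D\ge1$ gates. The other operations are arbitrary, and may be noisy. With $\TT:=\RR/\ZZ$, the expectation value function $f\colon\TT^n\to[-1,1]$ is a trigonometric polynomial \emph{of degree $D$}, by which we mean that its frequencies lie in $\{-D,\dots,D\}^n$. Training means maximizing~$f$.

Dolzhkov, Ghandchi and Theis~\cite{DGT} proposed a setting which isolates the information-theoretic side of this task. The algorithm knows $f$ and has unlimited computational power, but the device implements $f(\cdot+A)$ for an unknown \emph{offset} $A$. A \emph{sample query} at $x$ returns a random sign with mean $f(x+A)$. An algorithm with output $X$ \emph{reaches} the value $\Exp f(X+A)$. We take $A$ uniform on $\TT^n$; in~\cite{DGT} it lies on the grid $\{0,\frac13,\frac23\}^n$, to which we return in Theorem~\ref{thm:grid}.

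The offset can be read as a calibration error, or as random initialization. An optimizer which commutes with translations and starts from a uniformly random point, such as gradient descent, performs on $f$ exactly as it does on $f(\cdot+A)$. Lower bounds in this setting therefore apply to all such optimizers on the fixed circuit.

For one family of circuits, \cite{DGT} shows that exponentially many sample queries are needed. It is by now well understood that barren plateaus~\cite{McClean}, that is, exponentially small variance of $f$, have this effect~\cite{Arrasmith,Saem}. There are also general characterizations of query complexity~\cite{Feldman,Foster,Nietner}, phrased as a worst case over all prior distributions or all alternative instances. They do not say what the hard priors look like, or what an algorithm has learned when its budget runs out. After $m$ adaptive sample queries, the posterior density of $A$ is proportional to a product of $m$ translates of $1\pm f$, and has no evident structure. We show that, up to a small change in the budget, the available information always has the same linear form.

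The result does not depend on the kind of query, so we use a general definition.

\begin{definition}
A \emph{test} is an experiment with finitely many outcomes whose vector $P(a)$ of outcome probabilities is a trigonometric polynomial in the offset $a$. A \emph{query model of degree $D$} is a non-empty set of tests of degree $D$ which is closed under the translations $P\mapsto P(x+\cdot)$. Given the offset, executions of tests are independent.
\end{definition}

Write $\tn t$ for the distance from $t$ to the nearest integer. For a function $h$ and a probability measure $\mu$ on $\TT^n$, write $h_\mu(x):=\Exp_{Y\sim\mu}h(x+Y)$.

\begin{definition}
A \emph{Bohr seminorm} with frequencies $k_1,\dots,k_d\in\ZZ^n$ is a function
\[
B(y)=\sum_{i=1}^d w_i\,\tn{k_i\cdot y},\qquad w_i>0 .
\]
Its \emph{Bohr measure} is the probability measure $\beta$ on $\TT^n$ with density proportional to $e^{-B(y)}$.
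\end{definition}

Thus $\beta$ is a smoothed Bohr set. It pins each \emph{phase} $k_i\cdot y$ with a strength $w_i$, and is otherwise uniform. Throughout, $C$ denotes absolute constants, not always the same.

\begin{theorem}\label{thm:main}
Take any query model of degree $D$ and any $\eps,\eta\in(0,\frac12]$, and put $L:=n\log(2nD/(\eps\eta))$. There is a Bohr seminorm $B$ with $O(n\log(2nD))$ frequencies, each a frequency of some test, such that:
\begin{enumerate}
\item[(a)] For every test $P$ and every $u\in\TT^n$, we have $\Exp_{Z\sim\beta}\|P(u+Z)-P_\beta(u)\|_1^2\le\eps^2$.
\item[(b)] Some adaptive algorithm performs at most $(L/\eta)^C\eps^{-2}$ tests and outputs a point $\hat A$ with $\Prb\bigl(B(\hat A-A)\le\eta\bigr)\ge1-\eta$.
\end{enumerate}
\end{theorem}

To put this in information-theoretic terms, draw $Z\sim\beta$ independently of $A$, and call the list of noisy phases
\[
\bigl(k_1\cdot(A-Z),\ \dots,\ k_d\cdot(A-Z)\bigr)\in\TT^d
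\]
the \emph{hint}. Fix a \emph{kind of access}: a class of protocols which is closed under translating the parameters, under classical randomization and post-processing, and under adaptive composition. It may allow derivative samples~\cite{HarrowNapp}, joint measurements on many output states, or parameters in superposition. We need only that each run is a quantum channel of degree $D$ in the offset. An entire protocol with $m$ runs and finitely many outcomes is then a single test of degree $mD$. Let $\opt(m)$ be the supremum of the values reached with $m$ runs.

\begin{corollary}\label{cor:equiv}
For every PQC, every kind of access, $m\ge1$ and $\eta\in(0,\frac12]$, there is a Bohr seminorm with $O(n\log(2nmD))$ frequencies for which the following holds, with $m':=m\,(n\log(2nmD)/\eta)^C$. The outcome of any protocol with $m$ runs can be simulated from the hint, and the hint can be simulated with $m'$ runs. Both simulations reproduce the joint law with $A$ up to $2\eta$ in total variation. Moreover,
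\begin{equation}\label{eq:curve}
\opt(m)-\eta\ \le\ \max_x f_\beta(x)\ \le\ \opt(m')+4\eta .
\end{equation}
\end{corollary}

One list of phases serves all protocols at once. No property of the offset, however nonlinear, can be learned much faster than a list of linear phases from which it can be predicted equally well. Since the overhead is polylogarithmic in $m$, the statement loses nothing in the exponent when budgets are exponential in $n$ and $D$ is polynomial.

For sample queries, the phases can be chosen among those of $f$ itself, and $\beta$ is a barren plateau in the usual sense of small variance.

\begin{theorem}\label{thm:sample}
Let $f\colon\TT^n\to[-1,1]$ have degree $D$, and let $\eps,\eta,L$ be as in Theorem~\ref{thm:main}. There is a Bohr seminorm made of $O(n\log(2nD))$ frequencies of $f$ such that $\Var_{Z\sim\beta}f(x+Z)\le\eps^2$ for all $x$, and such that, with $v:=\max f_\beta$:
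\begin{enumerate}
\item[(a)] Some algorithm with $(L/\eta)^C\eps^{-2}$ sample queries reaches at least $v-4\eta$.
\item[(b)] Every algorithm with $m$ sample queries reaches at most $v+\eps m$. If $|f|\le0.9$ everywhere, it reaches at most $v+3\eps\sqrt m$.
\end{enumerate}
\end{theorem}

With $d=0$ we recover the ordinary barren plateau. With unit vectors as frequencies, $\beta$ resembles the warm-start patches of~\cite{Mhiri}. These cases are not enough: Proposition~\ref{prop:example} gives circuits which need exponentially many sample queries, although no product distribution and no closed subgroup of $\TT^n$ shows the obstruction.

So far, computation has been free. On the grid of~\cite{DGT}, the phases can be learned efficiently if the circuit can be queried \emph{coherently}, that is, run forwards and backwards on a superposition of parameter settings.

\begin{theorem}\label{thm:grid}
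Let $A$ be uniform on $\{0,\frac13,\frac23\}^n$, and suppose that some algorithm reaches $v$ with $m\ge1$ sample queries. For every $\eta\in(0,\frac12]$, a quantum algorithm reaches at least $v-2\eta$ with $O(n^4m^2/\eta^3)$ coherent queries to $f(\cdot+A)$ and to $f$, and $\mathrm{poly}(n,m,1/\eta)$ other operations. The algorithm is non-uniform: it is given at most $n+1$ points of $\TT^n$ and $n$ vectors of $\FF_3^n$, which depend on $f,m,\eta$ but not on~$A$.
\end{theorem}

The closest relatives of Theorem~\ref{thm:main} that we know of come from streaming. Li, Nguyen and Woodruff~\cite{LNW} and Hosseini, Lovett and Yaroslavtsev~\cite{HLY} show that streaming algorithms can be replaced by linear sketches. We share with~\cite{HLY} the idea that repeated convolution creates linear structure. There, the resource is memory and the structure is a subgroup, which cannot suffice here. The information-gain argument of Lemma~\ref{lem:learn} is standard, cf.~\cite{RussoVanRoy}. Our contribution lies mainly in Proposition~\ref{prop:structure}, which says that all plateaus fit into a single Bohr measure that is itself a plateau. Its proof borrows entropy increments of random walks~\cite{KV}, dissociated sets~\cite{Chang}, and iterated removal of outliers~\cite{DV}. Theorem~\ref{thm:grid} uses the linearization trick of Friedl, Ivanyos, Magniez, Santha and Sen~\cite{FIMSS}.

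\paragraph{Organization.}
Section~\ref{sec:structure} proves the structure result. Section~\ref{sec:queries} derives Theorem~\ref{thm:main}, Corollary~\ref{cor:equiv} and Theorem~\ref{thm:sample}, and gives the example. Section~\ref{sec:grid} proves Theorem~\ref{thm:grid}. An outlook follows, and two classical kernel estimates are proved in the appendix.

\section{All plateaus fit into one Bohr measure}\label{sec:structure}
\paragraph{Notation.}
Fix $\eps,\eta\in(0,\frac12]$ and a non-empty set $\mathcal H$ of trigonometric polynomials of degree $D$ on $\TT^n$. Each $h\in\mathcal H$ takes values in the unit ball of some finite-dimensional real normed space. All measures are Borel probability measures on $\TT^n$. Define
\begin{align*}
\fl(\mu)&:=\sup_{h\in\mathcal H,\ x\in\TT^n}\bigl(\Exp_{Y\sim\mu}\|h(x+Y)-h_\mu(x)\|^2\bigr)^{1/2},\\
N_\mu(s)&:=\sup_{h\in\mathcal H,\ x\in\TT^n}\|h_\mu(x+s)-h_\mu(x)\|,
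\qquad
\diam_\mu S:=\sup_{y,y'\in S}N_\mu(y-y').
\end{align*}
We call $\fl(\mu)$ the \emph{fluctuation} of $\mu$, and call $\mu$ an \emph{$\eps$-plateau} if $\fl(\mu)\le\eps$. The function $N_\mu$ is even and subadditive, and $N_{\mu*\mu'}\le N_\mu$. Writing $\mu|_S$ for $\mu$ conditioned on $S$, we also have
\begin{equation}\label{eq:fl}
\fl(\mu*\mu')\le\fl(\mu)+\fl(\mu'),
\qquad
\fl(\mu|_S)\le3\fl(\mu)\quad\text{if }\mu(S)\ge\tfrac12 .
\end{equation}
For the first inequality, take independent $Y\sim\mu$ and $Y'\sim\mu'$, insert $h_\mu(x+Y')$ between $h(x+Y+Y')$ and $h_{\mu*\mu'}(x)$, and use Minkowski's inequality. For the second, note that the root-mean-square distance of a random vector from its mean is at most twice that from any other point, and that $2\sqrt2\le3$.

We need discrete forms of the inequalities of Bernstein and Jackson; see Appendix~\ref{apx}.

\begin{lemma}\label{lem:kernels}
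There is an absolute constant $C_0\ge1$ such that:
\begin{enumerate}
\item[(i)] If $g$ is a vector-valued trigonometric polynomial and $\tn{k\cdot s}\le\theta$ for all its frequencies $k$, then $\|g(\cdot+s)-g\|_\infty\le C_0\theta\|g\|_\infty$.
\item[(ii)] For each $\theta\in(0,\frac12]$ there is a random integer $\Xi$ with $\Exp|\Xi|\le C_0/\theta$, and with $\Exp e^{2\pi i\Xi t}=0$ whenever $\tn t\ge\theta$.
\end{enumerate}
\end{lemma}

Put $q:=\lceil C_0nD/\eps\rceil$. By (i), every $N_\mu$ is continuous, and
\begin{equation}\label{eq:cube}
N_\mu(s)\le\eps\qquad\text{whenever }\max_j\tn{s_j}\le1/q .
\end{equation}
Let $r$ be the least positive integer with $2^r>(2rD+1)^n$, and let $\ell\ge r$ be least with $2^\ell>q^n$. Then $r=O(n\log(2nD))$ and $\ell=O(n\log(2nD/\eps))$.

\begin{proposition}\label{prop:structure}
There is a Bohr seminorm $B$ with fewer than $r$ frequencies, all of which occur in $\mathcal H$, such that:
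\begin{enumerate}
\item[(a)] $\fl(\beta)\le C\ell^{11}\eps/\eta^2$.
\item[(b)] Every $\eps$-plateau gives mass at least $1-\eta$ to some set $S$ with $B(y-y')\le\eta$ for all $y,y'\in S$.
\end{enumerate}
\end{proposition}

The plan is as follows. We first show that every $N_\omega$ is comparable to a Bohr seminorm. We then build a measure $\omega$ of small fluctuation such that its own support, and most of every $\eps$-plateau, is small with respect to $N_\omega$. Each step uses a greedy selection, which stops early by the following pigeonhole facts. A \emph{signed sum} is a linear combination with coefficients in $\{0,\pm1\}$.

\begin{lemma}\label{lem:pigeon}
\begin{enumerate}
\item[(i)] Any $r$ vectors in $\{-D,\dots,D\}^n$ have a non-trivial signed sum equal to zero.
\item[(ii)] Let $\sigma\ge\eps$. There are no measures $\nu_1,\dots,\nu_\ell$ and points $s_1,\dots,s_\ell\in\TT^n$ such that $N_{\nu_j}(s_j)>\ell\sigma$ for all $j$, and $N_{\nu_j}(s_i)\le\sigma$ for all $i>j$.
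\end{enumerate}
\end{lemma}
\begin{proof}
In (i), two of the $2^r$ subset sums coincide. In (ii), cut $\TT^n$ into $q^n$ cubes of side $1/q$. Two of the $2^\ell$ subset sums lie in the same cube. Their difference $s$ is a non-trivial signed sum. If $j$ is the first index that occurs in it, then \eqref{eq:cube} gives $N_{\nu_j}(s_j)\le N_{\nu_j}(s)+(\ell-1)\sigma\le\ell\sigma$.
\end{proof}

\subsection{From translations to phases}

\begin{lemma}\label{lem:phases}
For every measure $\omega$ there are frequencies $k_1,\dots,k_d$ occurring in $\mathcal H$, with $d<r$, and weights $w_i>0$, such that for all $s\in\TT^n$,
\[
\frac1r\sum_i w_i\tn{k_i\cdot s}\ \le\ N_\omega(s)\ \le\ Cr^3\sum_i w_i\tn{k_i\cdot s}.
\]
\end{lemma}
\begin{proof}
Write $N:=N_\omega$. Let $\Lambda$ be the set of non-zero frequencies that occur in some $h_\omega$. If $\Lambda$ is empty, then $N=0$ and we take $d=0$. Otherwise, for $k\in\Lambda$ put
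\[
w(k):=\inf\bigl\{N(s)/\tn{k\cdot s}\ :\ \tn{k\cdot s}\ne0\bigr\}.
\]
This number is positive. Indeed, choose $h$ and a linear functional $\lambda$ of norm one such that $\lambda\circ h_\omega$ has a Fourier coefficient $c\neq0$ at $k$. Then $N(s)\ge|c|\,|e^{2\pi ik\cdot s}-1|\ge4|c|\tn{k\cdot s}$.

\emph{Claim.} For every $F=h_\omega$ and $u>0$, there is a trigonometric polynomial $F^u$ with $\|F-F^u\|_\infty\le2C_0r^2u$, all of whose non-zero frequencies $k$ lie in $\Lambda$ and have $w(k)>u$.

Let $\Lambda_u:=\{k\in\Lambda:w(k)\le u\}$. For each $k\in\Lambda_u$ pick $s_k$ with $\tn{k\cdot s_k}>0$ and $N(s_k)\le2u\tn{k\cdot s_k}$, and put $\theta_k:=\tn{k\cdot s_k}/r$. Say that $k$ \emph{covers} $k'$ if $\tn{k'\cdot s_k}\ge\theta_k$. In particular, $k$ covers itself. Select elements of $\Lambda_u$ one at a time, each not covered by any earlier one, until all of $\Lambda_u$ is covered.

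Fewer than $r$ elements are selected. Otherwise, by Lemma~\ref{lem:pigeon}(i), some selected $k$ would be a signed sum of at most $r-1$ later ones. As $k$ covers none of these, we would get $r\theta_k=\tn{k\cdot s_k}\le(r-1)\theta_k$.

For the selected $k$, take independent integers $\Xi_k$ from Lemma~\ref{lem:kernels}(ii) with $\theta=\theta_k$, and set $F^u(x):=\Exp F(x+\sum_k\Xi_ks_k)$. This multiplies the Fourier coefficient at $k'$ by $\prod_k\Exp e^{2\pi i\Xi_k\,k'\cdot s_k}$, which is zero if $k'$ is covered. Also,
\[
\|F-F^u\|_\infty\le\sum_k\Exp|\Xi_k|\,N(s_k)\le\sum_k\frac{C_0}{\theta_k}\,2ur\theta_k\le2C_0r^2u .
\]
This proves the claim.

Now go through $\Lambda$ in order of non-increasing $w$, and keep each element that is not a signed sum of those kept before. Call the kept elements $k_1,\dots,k_d$, and put $w_i:=w(k_i)$. Lemma~\ref{lem:pigeon}(i) gives $d<r$. The lower bound follows, since $w_i\tn{k_i\cdot s}\le N(s)$ for each $i$.

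For the upper bound, fix $F=h_\omega$. Put $F_i:=F^{w_{i+1}}$ for $0\le i<d$, and $F_d:=F$. Any $k$ with $w(k)>w_{i+1}$ precedes $k_{i+1}$ in our order. Hence all frequencies of $F_i$ are signed sums of $k_1,\dots,k_i$, and $F_0$ is constant. The difference $g_i:=F_i-F_{i-1}$ has $\|g_i\|_\infty\le4C_0r^2w_i$. By Lemma~\ref{lem:kernels}(i), and because $w_i\le w_j$ for $j\le i$,
\[
\|g_i(\cdot+s)-g_i\|_\infty\le4C_0^2r^2w_i\sum_{j\le i}\tn{k_j\cdot s}\le4C_0^2r^2\sum_jw_j\tn{k_j\cdot s}.
\]
Summing over $i=1,\dots,d$ finishes the proof.
\end{proof}

\subsection{From a plateau to almost-periods}
On a plateau, $h(x+y)$ is near its mean for most $y$, but the exceptional $y$ depend on $x$. After some smoothing, one exceptional set serves for all $x$ and $h$. Put
\[
J:=\lceil2\ell^2/\eta\rceil,\qquad\rho:=32J\eps .
\]
Let $\kappa$ be the uniform measure on $[0,1/q]^n$. Applying \eqref{eq:cube} to a point mass shows that $\fl(\kappa)\le\eps$.

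\begin{lemma}\label{lem:entropy}
Suppose $\fl(\mu)\le3\eps$. There are an integer $0\le t<J$ and a set $G$ with $\mu(G)\ge1-2\ell/J$ such that $\nu:=\kappa*\mu^{*t}$ satisfies $\fl(\nu)\le\rho$ and $\diam_\nu G\le\rho$.
\end{lemma}
\begin{proof}
All the measures $\kappa*\mu^{*t}$ have densities bounded by $q^n$. Their differential entropies $\mathbb H$, in nats, therefore lie in $[-\ell,0]$. So for some $t<J$,
\[
\int\KL(\nu*\delta_y\,\|\,\nu*\mu)\,d\mu(y)=\mathbb H(\nu*\mu)-\mathbb H(\nu)\le\ell/J .
\]
Let $G$ be the set of $y$ for which the integrand is at most $\frac12$. Markov's inequality gives $\mu(G)\ge1-2\ell/J$. By \eqref{eq:fl}, both $\nu$ and $\nu*\mu$ have fluctuation at most $(1+3J)\eps\le4J\eps$.

Fix $y\in G$. By Pinsker's inequality, we can couple $V\sim\nu*\delta_y$ and $V'\sim\nu*\mu$ so that $V=V'$ with probability at least $\frac12$. On that event,
\[
\|h_\nu(x+y)-h_{\nu*\mu}(x)\|\le\|h(x+V)-h_\nu(x+y)\|+\|h(x+V')-h_{\nu*\mu}(x)\| .
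\]
The left side is not random, and the right side has expectation at most $8J\eps$. So the left side is at most $16J\eps$, for all $h$ and $x$. Comparing two points of $G$ gives $\diam_\nu G\le32J\eps$.
\end{proof}

We also need the support of $\nu$ to be small. Lemma~\ref{lem:entropy} does not give this, because some of the $t$ steps may fall outside $G$. We remove such steps and start again.

\begin{lemma}\label{lem:prune}
For every $\eps$-plateau $\mu$ there are a set $S(\mu)$ of $\mu$-mass at least $1-\eta$ and a measure $\nu=\nu(\mu)$ with
\[
\fl(\nu)\le\rho,\qquad\diam_\nu S(\mu)\le\ell\rho,\qquad\diam_\nu\supp\nu\le J\ell\rho .
\]
\end{lemma}
\begin{proof}
Start with $S_1:=\TT^n$. In round $j$, apply Lemma~\ref{lem:entropy} to $\mu|_{S_j}$, obtaining $\nu_j$ and $G_j$. If $\diam_{\nu_j}S_j\le\ell\rho$, stop. Otherwise pick $s_j\in S_j-S_j$ with $N_{\nu_j}(s_j)>\ell\rho$, and put $S_{j+1}:=S_j\cap G_j$.

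For $j\le\ell$ we have $\mu(S_j)\ge1-2\ell^2/J\ge1-\eta\ge\frac12$, so \eqref{eq:fl} shows that Lemma~\ref{lem:entropy} does apply. For $i>j$ we have $s_i\in G_j-G_j$, and hence $N_{\nu_j}(s_i)\le\rho$. By Lemma~\ref{lem:pigeon}(ii), the process stops in some round $j\le\ell$. Take $S(\mu):=S_j$ and $\nu:=\nu_j$.

The support of $\nu$ lies in the closure of $[0,1/q]^n+S_j+\dots+S_j$, with fewer than $J$ copies of $S_j$. Its diameter is thus at most $\eps+(J-1)\ell\rho\le J\ell\rho$.
\end{proof}

\subsection{Conclusion of the proof of Proposition~\ref{prop:structure}}
We first merge the measures $\nu(\mu)$ into one. Start with $\omega_1:=\delta_0$. In round $j$, stop if $\diam_{\omega_j}S(\mu)\le\ell^2\rho$ for every $\eps$-plateau $\mu$. Otherwise pick an $\eps$-plateau $\mu$ and $s_j\in S(\mu)-S(\mu)$ with $N_{\omega_j}(s_j)>\ell^2\rho$, and put $\omega_{j+1}:=\omega_j*\nu(\mu)$.

Convolution does not increase $N$, so $N_{\omega_j}(s_i)\le\ell\rho$ for all $i<j$. By Lemma~\ref{lem:pigeon}(ii), with $\sigma=\ell\rho$ and the order of the indices reversed, the process stops in some round $j\le\ell$. Let $\omega:=\omega_j$, and put $R:=J\ell^2\rho\le C\ell^6\eps/\eta^2$. Since $\omega$ has fewer than $\ell$ factors $\nu(\mu)$, Lemma~\ref{lem:prune} and the stopping rule give
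\begin{equation}\label{eq:omega}
\fl(\omega)\le R,\qquad\diam_\omega\supp\omega\le R,\qquad\diam_\omega S(\mu)\le R/J\le\eta R
\end{equation}
for every $\eps$-plateau $\mu$.

Apply Lemma~\ref{lem:phases} to $\omega$, and define $B(s):=\frac1{rR}\sum_iw_i\tn{k_i\cdot s}$. Then
\begin{equation}\label{eq:B}
R\,B(s)\le N_\omega(s)\le Cr^4R\,B(s).
\end{equation}
Together with \eqref{eq:omega}, this proves (b).

For (a), let $Z\sim\beta$ and $V\sim\omega$ be independent, and fix $c\in\supp\omega$. By \eqref{eq:omega} and \eqref{eq:B}, $B(V-c)\le1$ almost surely. Since $B$ is even and subadditive, the density of $Z+V-c$ is everywhere at least $e^{-1}$ times the density of $Z$. Therefore, for all $h$ and $x$,
\begin{align*}
\bigl(\Exp\|h(x+Z)-h_\omega(x-c)\|^2\bigr)^{1/2}
&\le\sqrt e\,\bigl(\Exp\|h(x-c+Z+V)-h_\omega(x-c)\|^2\bigr)^{1/2}\\
&\le\sqrt e\,\Bigl(\fl(\omega)+\bigl(\Exp N_\omega(Z)^2\bigr)^{1/2}\Bigr),
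\end{align*}
where in the second step we inserted $h_\omega(x-c+Z)$.

By \eqref{eq:cube} and \eqref{eq:B}, we have $B\le1$ on $[0,1/q]^n$. Hence $\int e^{-B}\ge e^{-1-\ell}$, and so $\Prb(B(Z)>u)\le e^{1+\ell-u}$ for all $u$. This gives $(\Exp B(Z)^2)^{1/2}\le C\ell$. By \eqref{eq:B}, the last display is then at most $C\ell^5R$. Replacing the center $h_\omega(x-c)$ by the mean $h_\beta(x)$ costs at most a factor of two. Thus $\fl(\beta)\le C\ell^{11}\eps/\eta^2$. \qed

\section{Queries reveal phases}\label{sec:queries}
\subsection{Querying until the posterior is a plateau}
Let $\mathcal H$ be a query model of degree $D$, with the $\ell_1$-norm on probability vectors. Consider the following greedy algorithm. After $t$ tests, it computes the posterior $\mu_t$ of $A$. It then performs a test $P$ with
\[
\Exp_{a\sim\mu_t}\|P(a)-P_{\mu_t}(0)\|_1^2\ge\fl(\mu_t)^2/4 .
\]
Such a test exists because the model is closed under translation.

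\begin{lemma}\label{lem:learn}
For every $M\ge1$ there is a $t<M$ with $\Exp\fl(\mu_t)^2\le8n\ln(2MD+1)/M$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, the mutual information between $A$ and the outcome of test $t+1$, given the earlier outcomes, is at least $\Exp\fl(\mu_t)^2/8$.

The density of $\mu_M$ is a non-negative trigonometric polynomial of degree $MD$ with integral~1. Its Fourier coefficients have modulus at most 1, so it is bounded by $(2MD+1)^n$. Hence the first $M$ outcomes together have mutual information at most $n\ln(2MD+1)$ with $A$. The chain rule gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:structure} with $\eps':=\eps(\eta/L)^c$ and $\eta/2$ in place of $\eps$ and $\eta$. Then $\ell=O(cL)$. If the absolute constant $c$ is large enough, we get $\fl(\beta)\le\eps$, which is (a).

Next, choose $M\le(L/\eta)^C\eps^{-2}$ with $8n\ln(2MD+1)/M\le\eta\eps'^2/2$. Run the greedy algorithm for the number $t$ of steps given by Lemma~\ref{lem:learn}. By Markov's inequality, $\mu_t$ is an $\eps'$-plateau except with probability $\eta/2$. When it is, output any point $\hat A$ of the set $S$ from Proposition~\ref{prop:structure}(b). The posterior probability that $A\notin S$ is at most $\eta/2$, and (b) follows.
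\end{proof}

We will use once more that translation by $s$ changes the density of $\beta$ by a factor of at least $e^{-B(s)}$. Consequently, $\beta$ and $\beta*\delta_s$ have total variation distance at most $B(s)$. For a fresh $Z\sim\beta$, Theorem~\ref{thm:main}(b) thus gives
\begin{equation}\label{eq:sim}
d_{\mathrm{TV}}\bigl((A,\hat A-Z),\ (A,A-Z)\bigr)\le2\eta .
\end{equation}
Let $x^*$ maximize $f_\beta$, and output $X:=x^*-(\hat A-Z)$. As $|f|\le1$, we obtain
\begin{equation}\label{eq:reach}
\Exp f(X+A)\ \ge\ \Exp f(x^*+Z)-4\eta\ =\ \max f_\beta-4\eta .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Apply Theorem~\ref{thm:main}, with $\eps=\eta$, to the model of all protocols with $m$ runs. The simulation of the hint is \eqref{eq:sim}, and the right inequality in \eqref{eq:curve} is \eqref{eq:reach}.

Put $U:=A-Z$. It is uniform and independent of $Z$. The density of $\beta*\delta_U$ depends on $U$ only through the hint, and hence so does $P_\beta(U)$. To simulate a test $P$, draw an outcome from $P_\beta(U)$. By Theorem~\ref{thm:main}(a), this changes the joint law of $U$, $Z$ and the outcome by at most $\eta/2$ in total variation.

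Finally, a training protocol becomes a test once its output is rounded to a fine finite grid, which changes its value arbitrarily little. Its simulated output $X$ is such that $(X,U)$ is independent of $Z$. So it reaches $\Exp f_\beta(X+U)\le\max f_\beta$, and the true output reaches at most $\eta$ more.
\end{proof}

\subsection{Plateaus stop sample queries}
Now take the model of sample queries, with tests $a\mapsto\frac12\bigl(1+f(x+a),\,1-f(x+a)\bigr)$. Its non-zero frequencies are those of $f$, and
\[
\fl(\mu)^2=\max_x\Var_{Y\sim\mu}f(x+Y).
\]
This is the meaning of $\fl$ from here on. The next lemma adapts the coupling argument of~\cite{DGT}.

\begin{lemma}\label{lem:lower}
Let $A$ be uniform on a closed subgroup of $\TT^n$, and let $\mu$ be an $\eps$-plateau supported on that subgroup. An algorithm with $m$ sample queries reaches at most $\max f_\mu+\eps m$. If $|f|\le0.9$, it reaches at most $\max f_\mu+3\eps\sqrt m$.
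\end{lemma}
\begin{proof}
Write $A=U+Y$, with $U$ uniform on the subgroup and $Y\sim\mu$ independent of it. In a \emph{reference run}, a query at $x$ is answered with mean $f_\mu(x+U)$. There, $Y$ is independent of $U$ and the transcript, so the value reached is at most $\max f_\mu$. For the same reason, the $t$-th query $X_t$ of the reference run satisfies $\Exp\Delta_t^2\le\eps^2$, where $\Delta_t:=f(X_t+U+Y)-f_\mu(X_t+U)$.

Couple the true run with the reference run, using the same $U$, $Y$ and internal randomness. They first differ at answer $t$ with probability at most $\Exp|\Delta_t|/2\le\eps/2$. So their values differ by at most $\eps m$.

If $|f|\le0.9$, bound the relative entropy of each answer by its $\chi^2$-divergence, which is at most $\Delta_t^2/0.19$. By the chain rule, the reference run has relative entropy at most $m\eps^2/0.19$ with respect to the true run. By Pinsker's inequality, the values differ by at most $0.9\,\eps\sqrt{2m/0.19}\le3\eps\sqrt m$.
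\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Apply Theorem~\ref{thm:main} to the model of sample queries. Its part (a) is the variance bound. The two claims on training are \eqref{eq:reach} and Lemma~\ref{lem:lower} with $\mu=\beta$.
\end{proof}

\subsection{A family of PQCs with a well-hidden plateau}
For even $n\ge4$, and with $x_0:=0$, let
\[
f(x):=\frac1{2n}\sum_{j=1}^n\cos2\pi(x_j-2x_{j-1})+\frac12\prod_{j>n/2}\cos2\pi x_j .
\]
Each cosine in the sum, and the product, is obtained by applying $X$-rotations to $\ket{0\dots0}$ and measuring a product of Pauli $Z$'s. Choosing one of these $n+1$ circuits at random gives a PQC of polynomial size for $f$. Clearly $\max f=f(0)=1$.

\begin{proposition}\label{prop:example}
Reaching $\frac34$ on this $f$ takes at least $2^{n/4}/4$ sample queries. However, if $\nu$ is a product measure, or the Haar measure of a closed subgroup of $\TT^n$, then $\max f_\nu\ge1-9n^2\fl(\nu)$.
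\end{proposition}

So if averaging over such a $\nu$ lowers the maximum by a constant, then $f$ has variance $\Omega(n^{-4})$ on some translate of $\nu$.

\begin{proof}
Let $\mu$ be the law of $Y=(t,2t,\dots,2^{n-1}t)$, with $t$ uniform on $[0,2^{-n/2})$. In $f(x+Y)$, only the first cosine of the sum depends on $t$, and its contribution varies by at most $\pi2^{-n/2}/n$. The product is a trigonometric polynomial in $u:=2^{n/2}t$, which is uniform on $[0,1)$. Its frequencies are the $2^{n/2}$ distinct odd numbers $\sum_{0\le i<n/2}\pm2^i$, and each coefficient has modulus $2^{-n/2}$. So it has mean $0$ and variance $2^{-n/2}$, for every $x$. Thus $\fl(\mu)\le2^{-n/4}$ and $\max f_\mu\le\frac12$, and Lemma~\ref{lem:lower} gives the first claim.

For the second, put $\sigma:=\fl(\nu)$ and $k_j:=\mathbf e_j-2\mathbf e_{j-1}$, with $\mathbf e_0:=0$. Averaging the variance over $x$ gives $\sum_k|\hat f(k)|^2(1-|\hat\nu(k)|^2)\le\sigma^2$. Since $\hat f(k_j)=1/(4n)$, we get $|\hat\nu(k_j)|\ge1-16n^2\sigma^2$.

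The claim is trivial for $\sigma\ge1/(4n)$, so assume that $\sigma$ is smaller. A Haar measure has $\hat\nu\in\{0,1\}$. Its subgroup is then annihilated by all $k_j$, which generate $\ZZ^n$. So the subgroup is trivial, and $f_\nu=f$.

A product measure has $|\hat\nu(\mathbf e_j)|\ge|\hat\nu(k_j)|$. Hence, for $Y\sim\nu$, there are $c_j$ with $\Exp\cos2\pi(Y_j-c_j)\ge1-16n^2\sigma^2$. As $1-\cos2\pi t\ge8\tn t^2$, this gives $\Exp\tn{Y_j-c_j}\le\sqrt2\,n\sigma$. Finally, $|\partial_jf|\le2\pi$, so $f_\nu(-c)\ge1-2\sqrt2\,\pi n^2\sigma\ge1-9n^2\sigma$.
\end{proof}

\subsubsection*{Notes about the upper bounds}
Our algorithms are tailored to $f$, as the setting of~\cite{DGT} allows. They show which obstacles to training come from a lack of information about the offset. They do not give an optimizer for an unknown circuit, and they do not conflict with the NP-hardness of training~\cite{BittelKliesch}. Our proof gives no efficient way to compute $B$, and we have not tried to make the exponent $C$ small.

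\section{On the grid, the phases can be learned quickly}\label{sec:grid}
Identify $\{0,\frac13,\frac23\}^n$ with $\FF_3^n$, and put $\zeta:=e^{2\pi i/3}$. A \emph{coherent query} to $f(\cdot+A)$ at $x\in\TT^n$ is a unitary on $n$ qutrits and a work register, acting as
\[
\ket y\ket0\mapsto\ket y\bigl(f(x+A+y)\ket0+\ket{\perp_y}\bigr),\qquad y\in\FF_3^n,
\]
where $\ket{\perp_y}$ is orthogonal to $\ket0$. It may be controlled by a further qubit. For a unitary PQC, one implements it by running the circuit, applying the observable, and running the circuit backwards. Adding two points of $\TT^n$ counts as one operation.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Put $\eps:=\eta/m$. We construct a chain of subspaces $\FF_3^n=W_0\supset W_1\supset\dots$, independent of $A$, such that the algorithm learns the cosets $A+W_j$ in turn. Suppose that it knows $A+W$, where $W=W_j$. Let $c$ be a canonical representative of this coset, so that $b:=A-c$ is uniform on $W$.

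If the uniform measure $\mu$ on $W$ is an $\eps$-plateau, the chain ends. The advice contains a maximizer $x^*$ of $f_\mu$, and the algorithm outputs $x^*-c$ plus a uniform element of $W$. This reaches $\max f_\mu$, which is at least $v-\eta$ by Lemma~\ref{lem:lower}.

Otherwise, the advice contains a point $x$ for which $g(y):=f(x+y)$ has variance greater than $\eps^2$ on $W$. A \emph{trial} goes as follows. Prepare the uniform superposition over $W$, and a control qubit in the state $\ket+$. If the control is 0, query $f$ at $x$. If it is 1, query $f(\cdot+A)$ at $x-c$, which gives the amplitudes $g(y+b)$. Apply the Fourier transform of $W$, and measure the frequency and the work register. For each linear form $k$ on $W$, the result $(k,0)$ has probability $|\hat g(k)|^2$, and leaves the control in the state proportional to $\ket0+\zeta^{k\cdot b}\ket1$.

Now pick $t\in\FF_3$ uniformly, and measure the control in the basis proportional to $\ket0\pm\zeta^t\ket1$. The result ``$-$'' has probability $0$ if $t=k\cdot b$, and $\frac34$ otherwise. The trial \emph{succeeds} if the work register is $0$, $k\ne0$, and the result is ``$-$''. By Parseval's identity, this has probability greater than $\eps^2/2$. Given success, the law of $k$ does not depend on $b$, and $t$ is uniform on $\{k\cdot b\pm1\}$. Therefore the polynomial
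\[
p_{k,t}(z):=(k\cdot z-t)^2-1
\]
over $\FF_3$ vanishes at $z=b$.

Collect the polynomials of $K$ successful trials. By Chebyshev's inequality, $O(K/\eps^2)$ trials suffice except with probability $1/K$. Given $b$, these polynomials are independent and identically distributed in a space of dimension at most $(n+1)^2$. Among $K+1$ vectors in that space, at most $(n+1)^2$ lie outside the span of the others. By symmetry, a fresh polynomial lies outside the collected span with probability at most $(n+1)^2/K$.

So, for a fresh $k$, both polynomials $p_{k,\,k\cdot b\pm1}$ lie in the span except with probability $2(n+1)^2/K$. By averaging, the same bound holds for some fixed $k^*\ne0$, with probability taken over $b$ and the trials. We put $k^*$, extended to $\FF_3^n$, in the advice. The difference of its two polynomials is $\pm(k^*\cdot z-k^*\cdot b)$. No other polynomial of the form $k^*\cdot z-\mathrm{const}$ lies in the span, because everything in the span vanishes at $b$. Gaussian elimination therefore finds $k^*\cdot b$. This determines the coset of $A$ modulo $W_{j+1}:=W\cap\ker k^*$.

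There are at most $n$ such stages. Each, when handed the correct coset, fails with probability $O(n^2/K)$. With $K=O(n^3/\eta)$, the total failure probability is at most $\eta/2$, which costs at most $\eta$ in value. The number of queries is $O(nK/\eps^2)=O(n^4m^2/\eta^3)$. Everything else is linear algebra and Fourier transforms over $\FF_3$.
\end{proof}

\section{Outlook}
It would be useful to compute the Bohr seminorm for ansatz families used in practice, and to find out whether plateaus like that of Proposition~\ref{prop:example} arise in them. If whole gates are miscalibrated, the offset lies in a group such as $SU(2)^n$, and we do not know what replaces the list of phases. Finally, we do not know whether Theorem~\ref{thm:grid} extends to continuous offsets. Our method would there meet the hidden shift problem over large cyclic groups, for which Kuperberg's algorithm~\cite{Kuperberg} takes subexponential time.

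\appendix
\section*{APPENDIX}
\section{The two kernels}\label{apx}
We prove Lemma~\ref{lem:kernels}. For a Schwartz function $\phi$ on $\RR$ and $\theta>0$, put $c_p:=\theta\phi(\theta p)$ for $p\in\ZZ$. With $\hat\phi(\xi):=\int\phi(u)e^{-2\pi iu\xi}\,du$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{p\in\ZZ}c_p\,e^{2\pi ipt}=\sum_{j\in\ZZ}\hat\phi\Bigl(\frac{j-t}\theta\Bigr).
\end{equation}

(i) The case $\theta=0$ is trivial, and so is $\theta>\frac14$ once $C_0\ge8$. Otherwise, fix a real even $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $(-2,2)$. Then \eqref{eq:poisson} equals 1 whenever $\tn t\le\theta$. Hence $g(x)=\sum_pc_p\,g(x+ps)$, and
\[
\|g(\cdot+s)-g\|_\infty\le\|g\|_\infty\sum_p|c_{p-1}-c_p|\le\theta\,\|\phi'\|_{L^1}\|g\|_\infty .
\]

(ii) Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\|\chi\|_{L^2}=1$, and let $\phi:=|\hat\chi|^2$. Then $\phi\ge0$, $\hat\phi(0)=1$, and $\hat\phi$ vanishes outside $(-1,1)$. By \eqref{eq:poisson}, the $c_p$ form a probability distribution on $\ZZ$ whose characteristic function vanishes for $\tn t\ge\theta$. Let $\Xi$ have this distribution. Since $\phi(u)\le C(1+|u|)^{-3}$,
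\[
\Exp|\Xi|\le C\sum_{p\in\ZZ}(1+\theta|p|)^{-2}\le C(1+2/\theta)\le3C/\theta .
\]
This proves the lemma. \qed

\end{document}
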